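# A Short Convergence Proof for Proportionally Fair Federated Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

PropFair (Zhang et al., 2023) is a federated learning (FL) algorithm that seeks proportionally fair models. Its convergence theorem allows non-convex losses, unequal numbers of local steps and biased stochastic gradients. We derive this theorem from one deterministic inequality, without unrolling a drift recursion or first analyzing FedAvg. The proof permits a larger learning rate and removes a term from the bound. Applied to the mean local iterates, the same inequality gives the companion theorem for FedAvg. We also resolve an ambiguity under partial participation: the PropFair bound holds with the weights that the algorithm uses, and can fail with the population weights.

## 1 Introduction

In federated learning (FL, McMahan et al., 2017), clients train copies of a model on their own data and a server averages the results. To protect clients with large losses, Zhang et al. (2023) proposed *PropFair*, which replaces each loss $f_i$ by $-\log(M-f_i)$. Their main theorem (Theorem 4.4) shows that PropFair approaches stationarity, up to an error set by sampling noise and client heterogeneity.

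The original proof is long. It first treats Federated Averaging (FedAvg) in four parts, one of which unrolls a recursion for the mean squared client drift. It then reworks these estimates, because the logarithm makes the mini-batch gradients biased. How much of this does the theorem need?

We regard each local step as an inexact gradient step on the *global* objective. Noise, bias and heterogeneity then form a single error, and only its size matters. If we add up norms of errors, rather than their squares, the triangle inequality controls the drift in one line. Our contributions are:

- *One deterministic inequality.* Lemma 2.1 bounds the progress of a round for arbitrary local directions.
- *A short proof for PropFair.* Theorem 3.4 follows by taking the expectation of this inequality. The whole proof is Appendices B.1 and B.3.
- *The FedAvg theorem.* The same lemma gives Theorem 4.2 of Zhang et al. (2023), also with a smaller bound. The PropFair proof does not use this result.
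- *A precise account of partial participation.* We allow any rule for selecting clients and identify which weights may appear in the bound.

**Notations.** Norms are Euclidean. A function $\Phi$ is $\Lambda$-smooth if its gradient is $\Lambda$-Lipschitz, in which case

$$\Phi(\theta+u)\le \Phi(\theta)+\langle\nabla\Phi(\theta),u\rangle+\tfrac{\Lambda}{2}\|u\|^2. \tag{1.1}$$

We write $\mathbb E_t$ for expectation given everything before round $t$. Appendix A lists the recurring symbols.

## 2 A Unified View of Local Updates

### 2.1 FedAvg and PropFair

Client $i\in[n]$ has $n_i\geq 1$ samples, a data distribution $\mathcal D_i$ and a loss $f_i(\theta)=\mathbb E_{z\sim\mathcal D_i}\ell(\theta,z)$, where $\theta\in\mathbb R^d$. As in the original analysis, $\ell$ is differentiable in $\theta$ and $\mathbb E_{z\sim\mathcal D_i}\nabla\ell(\theta,z)=\nabla f_i(\theta)$. The average of $\ell$ over a batch $S$ is $\ell_S$.

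With population weights $p_i=n_i/\sum_k n_k$, the objectives of FedAvg and PropFair are

$$F=\sum_i p_if_i,\qquad \pi=\sum_i p_i\,\varphi\circ f_i .$$

Here $\varphi(s)=-\log(M-s)$ for $s\le M-\epsilon$, continued along its tangent line beyond that point, with $M,\epsilon>0$. Thus

$$\varphi'(s)=1/\max\{M-s,\epsilon\}. \tag{2.1}$$

Zhang et al. (2023) analyze the logarithmic branch only. We do not need this restriction.

Both algorithms start from a fixed $\theta_0$. Round $t$ has three steps.

1. The server selects a nonempty set $\mathcal C_t\subseteq[n]$ and computes $N_t=\sum_{i\in\mathcal C_t}n_i$. It sets $w_{t,i}=n_i/N_t$ for $i\in\mathcal C_t$, and $w_{t,i}=0$ otherwise.
2. Each selected client starts at $\theta_{i,0}=\theta_t$ and takes $K_i\ge1$ steps $\theta_{i,j+1}=\theta_{i,j}-\eta g_{i,j}$, with $\eta>0$. Every step uses a fresh independent batch $S\sim\mathcal D_i^m$. FedAvg takes $g_{i,j}=\nabla\ell_S(\theta_{i,j})$, and PropFair takes $g_{i,j}=\nabla(\varphi\circ\ell_S)(\theta_{i,j})$.
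3. The server sets $\theta_{t+1}=\sum_i w_{t,i}\theta_{i,K_i}$.

### 2.2 Client participation

Let $\mu=\sum_ip_iK_i$ under full participation ($\mathcal C_t=[n]$), and $\mu=\min_iK_i$ otherwise. In both cases $\sum_iw_{t,i}K_i\ge\mu\ge1$. Let $\rho$ be any constant such that

$$\mathbb E_t\langle w_t,a\rangle^2\le\rho\|a\|^2\qquad\text{for all }t\text{ and all }a\in\mathbb R^n. \tag{2.2}$$

This does not restrict the selection rule: by Cauchy–Schwarz, any upper bound on $\|w_t\|^2$ will do. In particular, **under full participation we may take $\rho=\|p\|^2$.**

### 2.3 Progress in one round

The following lemma involves neither probability nor client losses. Sums over $j$ run from $0$ to $K_i-1$.

**Lemma 2.1 (one round).** *Let $\Phi$ be $\Lambda$-smooth, let $w$ be a probability vector, and suppose $6\eta\Lambda K_i\le1$ for all $i$. Given a point $\theta$ and arbitrary vectors $g_{i,j}$, set $\theta_{i,0}=\theta$, $\theta_{i,j+1}=\theta_{i,j}-\eta g_{i,j}$ and $\theta^+=\sum_iw_i\theta_{i,K_i}$. Define*

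$$\bar K=\sum_iw_iK_i,\qquad \kappa=3\eta\Lambda\sum_iw_iK_i^2,\qquad \mathcal E_i=\sum_j\|g_{i,j}-\nabla\Phi(\theta_{i,j})\|,\qquad \mathcal E=\sum_iw_i\mathcal E_i .$$

*Then*

$$\Phi(\theta^+)\le\Phi(\theta)-\eta\,\frac{11\bar K-7-2\kappa^2}{12}\,\|\nabla\Phi(\theta)\|^2+\frac23\,\eta\,\mathcal E^2. \tag{2.3}$$

## 3 Convergence Results

Our assumptions are those of Zhang et al. (2023). The proofs are in Appendix B.

### 3.1 Convergence of FedAvg

**Assumption 3.1 (smoothness and gradient variances).** *Each $f_i$ is $L$-smooth, each difference $f_i-f_k$ is $\sigma$-Lipschitz, and $\mathbb E_{z\sim\mathcal D_i}\|\nabla\ell(\theta,z)-\nabla f_i(\theta)\|^2\le\sigma_i^2$ for all $i$ and $\theta$.*

**Theorem 3.2 (FedAvg).** *Under Assumption 3.1, suppose $6\eta LK_i\le1$ for all $i$ and $3\eta L(\rho\sum_iK_i^4)^{1/2}\le1$. With $F^*=\inf F$, FedAvg satisfies*

$$\min_{0\le t<T}\mathbb E\|\nabla F(\theta_t)\|^2\le\frac{12}{(11\mu-9)\eta}\left(\frac{F(\theta_0)-F^*}{T}+\Psi\right),\qquad \Psi=\eta\rho\sum_iK_i^2\left(\frac{L\eta\sigma_i^2}{2m}+\sigma^2\right).$$

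Theorem 4.2 of Zhang et al. (2023) has this form with $\rho=\|p\|^2$. Its second learning-rate condition has $\sqrt{24(e-2)}\approx4.15$ in place of $3$, and its $\Psi$ contains a further nonnegative term.

### 3.2 Convergence of PropFair

**Assumption 3.3 (bounds on the losses).** *Every batch loss satisfies $0\le\ell_S\le M/2$, and each $f_i$ is $L_0$-Lipschitz. For all $i,k$ and $\theta$, we have $|f_i(\theta)-f_k(\theta)|\le\sigma_0$ and $\mathbb E_{z\sim\mathcal D_i}|\ell(\theta,z)-f_i(\theta)|^2\le\sigma_{0,i}^2$.*

We keep the original constants:

$$\widetilde L=\frac4{M^2}\Big(\frac32ML+L_0^2\Big),\qquad \widetilde\sigma=\frac4M\Big(\frac32\sigma+\frac{L_0}M\sigma_0\Big),\qquad \widetilde\sigma_i^2=\frac8{M^4}\big(9M^2\sigma_i^2+4L_0^2\sigma_{0,i}^2\big).$$

**Theorem 3.4 (PropFair).** *Under Assumptions 3.1 and 3.3, suppose*

$$6\eta\widetilde LK_i\le1\ \text{ for all }i,\qquad 3\eta\widetilde L\Big(\rho\sum_iK_i^4\Big)^{1/2}\le1. \tag{3.1}$$

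*With $\pi^*=\inf\pi$, PropFair satisfies*

$$\min_{0\le t<T}\mathbb E\|\nabla\pi(\theta_t)\|^2\le\frac{12}{(11\mu-9)\eta}\left(\frac{\pi(\theta_0)-\pi^*}{T}+\widetilde\Psi\right),\qquad \widetilde\Psi=\eta\rho\sum_iK_i^2\left(\frac{\widetilde\sigma_i^2}{m}+2\widetilde\sigma^2\right). \tag{3.2}$$

Theorem 4.4 of Zhang et al. (2023) is this statement with $\rho=\|p\|^2$, weakened in two ways. The constant $3$ in eq. 3.1 becomes $8\sqrt{e-2}\approx6.78$, and $\widetilde\Psi$ is increased by

$$16(e-2)\,\eta^3\widetilde L^2\|p\|^2\sum_iK_i^4\left(\frac{\widetilde\sigma_i^2}{m}+\widetilde\sigma^2\right). \tag{3.3}$$

### 3.3 Which weights belong in the bound?

The original theorem writes its weights as $n_i/N$. In the algorithm, $N$ counts the samples of the selected clients. In the notation table, it counts all samples. The two meanings agree under full participation, but differ under partial participation.

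- *$N$ counts the selected samples.* Take the smallest possible value of $N_t$ if it varies. Then $\|w_t\|^2\le\sum_i(n_i/N)^2$, so this sum is a valid $\rho$. So is the largest possible value of $\|w_t\|^2$ itself. The original bounds follow for every selection rule.
- *$N$ counts all samples.* Suppose the clients have equal sizes and are sampled uniformly. Jensen's inequality gives $\mathbb E_t\langle w_t,a\rangle^2\le\mathbb E_t\sum_iw_{t,i}a_i^2=\|a\|^2/n$. Hence $\rho=1/n=\|p\|^2$ is valid, and the original bounds follow again. For unequal sizes, this reading of the PropFair theorem is false in general, even with uniform sampling (Appendix C).

## 4 Related Work in Federated Optimization

The only earlier proof of the PropFair theorem that we know is that of Zhang et al. (2023). Its drift recursion is of the kind used by Karimireddy et al. (2020) and Reddi et al. (2021). Part I of Appendix B.3 condenses their three computations of $\widetilde L$, $\widetilde\sigma$ and $\widetilde\sigma_i$ into one.

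The ideas behind Lemma 2.1 have precedents. Treating several steps as one gradient step with an error is classical for incremental methods (Bertsekas & Tsitsiklis, 2000), and Huo et al. (2020) view model averaging in this way. Ajalloeian & Stich (2020) analyze SGD with biased gradients. Wang et al. (2020) allow unequal weights and local steps. They also bound the drift by absorbing it into the left side of an inequality, working in mean square with unbiased gradients. We apply this absorption to plain norms, along each sample path and relative to the global objective. This is why noise, bias and heterogeneity need no separate treatment in the lemma.

Our FedAvg proof follows the mean local trajectory, whose bias was studied by Glasgow et al. (2022). Wang et al. (2022) split a round into its mean and variance for strongly convex losses.

More recently, Wang et al. (2026) analyzed FedAvg with partial participation and without bounded heterogeneity. They obtain vanishing error, which the bounds here do not give in general. They assume unbiased gradients and equal local steps, so their result does not cover PropFair. Finally, Horváth (2022, §8.5.2) notes that renormalizing weights over the selected clients biases the aggregate. Appendix C exploits the variance of those weights.

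## 5 Conclusions

The convergence theorem for PropFair needs two facts: the global objective is smooth, and each local direction is close to its gradient in mean square. One deterministic inequality turns these facts into the stated bound. It applies equally to any other fair FL algorithm with these two properties.

## Broader Impact Statement

This work makes an existing guarantee easier to verify. The guarantee concerns approximate stationarity and does not by itself certify that a trained model is fair.

## A Notations

| Notation | Meaning |
|---|---|
| $p$, $w_t$ | population weights, aggregation weights in round $t$ |
| $K_i$, $m$, $\eta$ | number of local steps, batch size, learning rate |
| $F$, $\pi$ | objectives of FedAvg and PropFair |
| $\mu$, $\rho$ | participation constants (§2.2) |
| $\bar K$, $\kappa$, $\mathcal E$ | quantities of one round (Lemma 2.1) |
| $\mathbb E_t$ | expectation given everything before round $t$ |
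| $\mathbb E_t'$ | expectation given, in addition, $\mathcal C_t$ |

## B Proofs

Both theorems use the following inequality, which rearranges to $(a-2b)^2\ge0$:

$$\tfrac23(a+b)^2\le a^2+2b^2. \tag{B.1}$$

### B.1 Proof of Lemma 2.1 (one round)

Let $h=\nabla\Phi(\theta)$, $G=\|h\|$ and $D_i=\sum_j\|g_{i,j}-h\|$. The triangle inequality gives $\|\theta_{i,j}-\theta\|\le\eta(jG+D_i)$, so

$$D_i\le\mathcal E_i+\Lambda\sum_j\|\theta_{i,j}-\theta\|\le\mathcal E_i+\tfrac12\eta\Lambda K_i^2G+\tfrac16D_i .$$

Solving for $D_i$ and averaging, we get $D:=\sum_iw_iD_i\le(6\mathcal E+\kappa G)/5$.

Now $\theta^+=\theta-\eta(\bar Kh+r)$, where $r=\sum_iw_i\sum_j(g_{i,j}-h)$ has norm at most $D$. Since $\eta\Lambda\le1/(6\bar K)$ and $\bar K\ge1$, eq. 1.1 gives

$$\begin{aligned}
\frac{\Phi(\theta^+)-\Phi(\theta)}{\eta}&\le-\langle h,\bar Kh+r\rangle+\frac{\|\bar Kh+r\|^2}{12\bar K}\\
&=-\frac{11}{12}\bar KG^2-\frac56\langle h,r\rangle+\frac{\|r\|^2}{12\bar K}\ \le\ -\frac{11}{12}\bar KG^2+\frac56GD+\frac{D^2}{12}.
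\end{aligned}$$

We bound the last two terms by $2ab\le a^2+b^2$ and by Cauchy–Schwarz, respectively:

$$\frac56GD\le G\mathcal E+\frac\kappa6G^2\le\frac{7+\kappa^2}{12}G^2+\frac{\mathcal E^2}2,\qquad
\frac{D^2}{12}\le\frac{(1+18)(\kappa^2G^2+2\mathcal E^2)}{12\cdot25}\le\frac{\kappa^2}{12}G^2+\frac{\mathcal E^2}6 .$$

Adding these bounds proves eq. 2.3. ∎

### B.2 Proof of Theorem 3.2 (FedAvg)

We apply Lemma 2.1 to the mean iterates. All second moments below are finite, because the gradients grow at most linearly and the noise has bounded variance.

**Part I: one client.** Fix $\theta_t$ and consider the local run that client $i$ makes if selected. Its law does not depend on $\mathcal C_t$. Write $K=K_i$ and $s^2=\sigma_i^2/m$. Let $y_{i,j}$ be the mean of $\theta_{i,j}$, and let $v_{i,j}$ be the mean of $\|\theta_{i,j}-y_{i,j}\|^2$.

The map $x\mapsto x-\eta\nabla f_i(x)$ is $(1+\eta L)$-Lipschitz, so it multiplies variance by at most $(1+\eta L)^2$. Given $\theta_{i,j}$, the batch noise is centered and has variance at most $s^2$. Therefore $v_{i,j+1}\le(1+\eta L)^2v_{i,j}+\eta^2s^2$. As $v_{i,0}=0$,

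$$v_{i,j}\le c\,j\,\eta^2s^2\quad(0\le j\le K),\qquad c:=(1+\eta L)^{2(K-1)}\le\frac{3K}{K+2}.$$

The bound on $c$ is an equality for $K=1$, and follows from $c\le e^{1/3}<3/2$ for $K\ge2$.

The means satisfy $y_{i,j+1}=y_{i,j}-\eta\bar g_{i,j}$, where $\bar g_{i,j}$ is the mean of $\nabla f_i(\theta_{i,j})$. Since $\|\nabla f_i-\nabla F\|\le\sigma$,

$$\mathcal E_i:=\sum_j\|\bar g_{i,j}-\nabla F(y_{i,j})\|\le K\sigma+L\sum_j\sqrt{v_{i,j}} .$$

Using eq. B.1, Cauchy–Schwarz and $\eta LK\le1/6$, we obtain

$$\begin{aligned}
\frac23\mathcal E_i^2+\frac L{2\eta}v_{i,K}&\le K^2\sigma^2+2L^2K\sum_jv_{i,j}+\frac L{2\eta}v_{i,K}\\
&\le K^2\sigma^2+\frac{L\eta s^2}2\,cK\Big(\frac{K-1}3+1\Big)\le K^2\Big(\sigma^2+\frac{L\eta s^2}2\Big).
\end{aligned} \tag{B.2}$$

**Part II: aggregation.** Let $y^+=\mathbb E_t'\theta_{t+1}=\sum_iw_{t,i}y_{i,K_i}$. By eq. 1.1 at $y^+$ and Minkowski's inequality,

$$\mathbb E_t'F(\theta_{t+1})\le F(y^+)+\frac L2\Big(\sum_iw_{t,i}\sqrt{v_{i,K_i}}\Big)^2 .$$

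Bound $F(y^+)$ by Lemma 2.1, with $\Phi=F$, $\Lambda=L$ and directions $\bar g_{i,j}$. Then average over $\mathcal C_t$, applying eq. 2.2 to the vectors $(K_i^2)_i$, $(\mathcal E_i)_i$ and $(\sqrt{v_{i,K_i}})_i$, which are determined by $\theta_t$. The first gives $\mathbb E_t\kappa^2\le1$, and eq. B.2 controls the other two. Since $\bar K\ge\mu$,

$$\mathbb E_tF(\theta_{t+1})\le F(\theta_t)-\eta\frac{11\mu-9}{12}\|\nabla F(\theta_t)\|^2+\Psi .$$

Taking expectations, summing over $t<T$ and using $F(\theta_T)\ge F^*$ proves the theorem. ∎

### B.3 Proof of Theorem 3.4 (PropFair)

**Part I: the constants.** By eq. 2.1, on $[0,M/2]$ the function $\varphi'$ is bounded by $2/M$ and is $(4/M^2)$-Lipschitz. Also $f_i(\theta)\in[0,M/2]$ and $\|\nabla f_i(\theta)\|\le L_0$. For any $a\in[0,M/2]$ and $u\in\mathbb R^d$, adding and subtracting $\varphi'(a)\nabla f_i(\theta)$ therefore gives

$$\|\varphi'(a)u-\nabla(\varphi\circ f_i)(\theta)\|\le\frac2M\|u-\nabla f_i(\theta)\|+\frac{4L_0}{M^2}|a-f_i(\theta)| .$$

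We make three choices of $(a,u)$.

- The choice $(f_i(\theta'),\nabla f_i(\theta'))$ shows that each $\varphi\circ f_i$, and hence $\pi$, is smooth with constant $2L/M+4L_0^2/M^2\le\widetilde L$.
- The choice $(f_k(\theta),\nabla f_k(\theta))$, averaged with weights $p_k$, gives
$$\|\nabla\pi(\theta)-\nabla(\varphi\circ f_i)(\theta)\|\le\frac{2\sigma}M+\frac{4L_0\sigma_0}{M^2}\le\widetilde\sigma .$$
- The choice $(\ell_S(\theta),\nabla\ell_S(\theta))$ with $S\sim\mathcal D_i^m$ gives, since averaging $m$ samples divides variance by $m$,
$$\mathbb E_S\|\nabla(\varphi\circ\ell_S)(\theta)-\nabla(\varphi\circ f_i)(\theta)\|^2\le\frac{8\sigma_i^2}{M^2m}+\frac{32L_0^2\sigma_{0,i}^2}{M^4m}\le\frac{\widetilde\sigma_i^2}m .$$

**Part II: taking expectations.** Apply Lemma 2.1 to the actual iterates of round $t$, with $\Phi=\pi$, $\Lambda=\widetilde L$ and $w=w_t$. Each batch is independent of the point at which it is used. By Part I, each error $g_{i,j}-\nabla\pi(\theta_{i,j})$ thus has root mean square at most $\widetilde\sigma_i/\sqrt m+\widetilde\sigma$ under $\mathbb E_t'$. Minkowski's inequality gives

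$$\mathbb E_t'\mathcal E^2\le\Big(\sum_iw_{t,i}K_i\big(\widetilde\sigma_i/\sqrt m+\widetilde\sigma\big)\Big)^2 .$$

Averaging over $\mathcal C_t$ with eq. 2.2, and then using eq. B.1 and eq. 3.1, we get

$$\frac23\eta\,\mathbb E_t\mathcal E^2\le\widetilde\Psi,\qquad \mathbb E_t\kappa^2\le9\eta^2\widetilde L^2\rho\sum_iK_i^4\le1 .$$

Since $\bar K\ge\mu$, eq. 2.3 yields

$$\mathbb E_t\pi(\theta_{t+1})\le\pi(\theta_t)-\eta\frac{11\mu-9}{12}\|\nabla\pi(\theta_t)\|^2+\widetilde\Psi .$$

Taking expectations, summing over $t<T$ and using $\pi(\theta_T)\ge\pi^*$ proves eq. 3.2. ∎

## C A Failure Case of Population Weights

We show that under partial participation $\rho$ cannot always be replaced by the population value $\|p\|^2$. This remains so with uniform sampling, the original learning-rate condition and the extra term in eq. 3.3. No proof above depends on this example.

**The instance.** For $k\ge2$, take $n=k^2$ clients, with $n_1=k-1$ and $n_i=1$ for $i\ge2$. Then $\|p\|^2\le2/k^2$. In each round, select $k$ clients uniformly at random. Client 1 is selected with probability $1/k$, and then has weight $1/2$.

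Set $d=m=K_i=1$, $M=8$, $\epsilon=1$, $\eta=1/10$, $\theta_0=1$ and

$$\ell(\theta,z)=2-\cos\theta+z\sin\theta\in[0,4].$$

For client 1, $z$ is uniform on $\{-1,1\}$. For all other clients, $z=0$. Every $f_i$ equals $2-\cos\theta$, so $|\pi'(\theta)|\ge|\sin\theta|/7$.

Both assumptions hold with $L=L_0=\sigma_1=\sigma_{0,1}=1$ and with all other variance and heterogeneity constants zero. Since $\widetilde L=13/16$ and $\|p\|^2\sum_iK_i^4\le2$, the original learning-rate condition holds. The claimed bound is therefore at most $C(1/T+1/k^2)$ for an absolute constant $C$.

**A lower bound.** The local direction is $g_z(\theta)=(\sin\theta+z\cos\theta)/(8-\ell(\theta,z))$, and $|g_z|<1$. When client 1 is selected, the model moves from $\theta$ to one of

$$u_\pm(\theta)=\theta-\tfrac1{20}\big(g_0(\theta)+g_{\pm1}(\theta)\big),$$

with equal probability.

Suppose $\sin u_+(\theta)=0$. Then $|\sin\theta|<1/10<|\cos\theta|$, so $g_1(\theta)$ and $g_{-1}(\theta)$ have opposite signs. Hence $0<|u_+-u_-|<1/10$, which forces $\sin u_-(\theta)\ne0$.

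Thus $\sin^2u_++\sin^2u_-$ is positive everywhere. It is continuous, periodic and independent of $k$, so it is at least some absolute constant $c_0>0$. It follows that $\mathbb E\sin^2\theta_t\ge c_0/(2k)$ for every $t\ge1$. Since also $\sin\theta_0\ne0$, there is an absolute constant $c_1>0$ with

$$\min_{0\le t<T}\mathbb E|\pi'(\theta_t)|^2\ge c_1/k\qquad\text{for all }T.$$

For $T=k^2$ and large $k$, this exceeds $2C/k^2$, so the claimed bound fails. ∎
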